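# EXACT OPTIMALITY AND INADMISSIBILITY OF DISTANCE COVARIANCE TESTS FOR GENETIC ASSOCIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distance covariance tests of Edelmann, Castro-Prado and Goeman depend on the distance $b$ between the two homozygous states of a SNP. Each is most powerful against certain infinitesimal effects. We ask whether it is exactly most powerful against some distribution of finite effects $\beta$ without overdominance. We work in the Gaussian linear model with a nondegenerate design and known or unknown variance. For $2<b<4$ the answer is yes, among invariant tests and at every level, with a prior that depends on the level and the design. Such a prior cannot be bounded: it can have $\mathbb E\exp(|\beta|^q)<\infty$ if and only if $q<\pi/\arccos(b/2-1)$. Under an eigenvalue condition, which holds for known variance and in large samples, no such prior exists for $0<b\le2$, and the test is inadmissible against these models for $0<b<2$. Under the same condition, a positive definite quadratic test in any dimension is admissible against a closed symmetric cone precisely when its matrix is the second moment of a distribution on the cone. For compact symmetric sets of nonzero effects, exact optimality is possible precisely when the set encloses the null hypothesis.

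**Keywords**: Distance covariance; Partially dominant models; Bayes tests; Admissibility; Completely positive matrices; Phragmén–Lindelöf principle.

## 1. INTRODUCTION

A genetic association test has to be chosen before the mode of inheritance is known. An investigator who is unwilling to assume additivity will often still accept that the mean response of the heterozygote lies between those of the two homozygotes. We call such models *monotone*. They include the dominant, recessive, additive and partially dominant models.

Edelmann, Castro-Prado and Goeman (2025), henceforth ECG, address this uncertainty with a family of generalized distance covariance (GDC) tests indexed by $b\in[0,4]$. For $b\ge2$, they show that the statistic is locally most powerful against a random monotone model. Their default $b=3$ corresponds to a uniformly distributed degree of dominance. This guarantee concerns a derivative of the power at the null hypothesis, and their simulations rank the tests differently when effects are less local.

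In this work, we ask what remains when effects are not infinitesimal. Is there a random monotone model for which the GDC test is the Neyman–Pearson test? Or can another test do better against all monotone models at once?

We answer these questions for Gaussian errors. The main result is that, for $2<b<4$, the test is exactly optimal among invariant tests for a proper prior on monotone models. One may start from the model of ECG with effect size $\tau$ and replace a fraction $O(\tau^4)$ of its effects. The replacement must be unbounded, and we determine the critical exponent of its tail. For $b=3$ this exponent equals $3$. Under the eigenvalue condition (E) below, the test with $b=2$ is admissible against monotone models but exactly optimal for no prior on them, while every test with $0<b<2$ is dominated.

Several lines of earlier work are related. Without restrictions on the effects, quadratic tests are known to be optimal for spherical or Gaussian priors (Wald, 1942; King, 1987), but these priors give overdominance positive probability. The local optimality used by ECG comes from Goeman et al. (2006) and Edelmann and Goeman (2022). Complete class theorems for restricted alternatives are due to Eaton (1970), Marden (1982) and Brown and Marden (1989). Tsai (2024) applies Eaton's theorem to show that Hotelling's test is inadmissible against a one-sided orthant. Closest to our admissibility result, Brown and Marden (1992) characterize *local* admissibility, with applications to same-sign and ordered alternatives. Theorem 3.1 is an explicit global counterpart for quadratic tests. We know of no earlier form of the enclosure criterion in Theorem 4.1 or of the tail exponent in Theorem 4.2.

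Section 2 fixes the setting. Section 3 treats admissibility and Section 4 exact optimality. Section 5 considers ordinal and polyploid data, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. BACKGROUND

### 2.1. Association models

Let $X_1,\dots,X_n\in\{0,\dots,m\}$ be fixed, with $m\ge2$. A biallelic SNP in a diploid organism has $m=2$. We assume
$$Y=Z\gamma+\sigma U\beta+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),\qquad U_{ij}=1_{\{X_i\ge j\}},$$
where the covariate matrix $Z$ includes an intercept. Thus $\beta_j=(\mu_j-\mu_{j-1})/\sigma$ is a standardized difference of genotype means, and the null hypothesis is $\beta=0$. Let $P$ be the projection onto the orthogonal complement of the columns of $Z$. Throughout, the design is *nondegenerate*: $N=\operatorname{rank}P>m$, and $\Sigma=U^tPU$ is positive definite.

The monotone models form the cone $C_{\rm mon}=\mathbb R_+^m\cup(-\mathbb R_+^m)$. For $m=2$, the models with heterozygous effect $h\in[h_1,h_2]$ form the cone
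$$C[h_1,h_2]=\{t(h,1-h):t\in\mathbb R,\ h\in[h_1,h_2]\},$$
and $C_{\rm mon}=C[0,1]$.

### 2.2. The GDC test

A premetric $\rho$ of negative type on $\{0,\dots,m\}$ corresponds to the positive semidefinite $m\times m$ matrix
$$A_{jk}=\tfrac12\{\rho(j-1,k)+\rho(j,k-1)-\rho(j,k)-\rho(j-1,k-1)\}.\tag{2.1}$$
Indeed, telescoping gives $\rho(x,x')=\sum_{x<j,k\le x'}A_{jk}$ for $x<x'$. The premetric of ECG, with $d_b(0,1)=d_b(1,2)=1$ and $d_b(0,2)=b$, has
$$A_b=\begin{pmatrix}1&b/2-1\\ b/2-1&1\end{pmatrix}.$$
We always assume that $A$ is positive definite. For $A_b$ this means $0<b<4$.

The covariate-adjusted GDC is
$$\widehat{\mathcal V}^2=-\frac1{n^2}\sum_{i,j}\rho(X_i,X_j)(PY)_i(PY)_j=\frac2{n^2}S^tAS,\qquad S=U^tPY.$$
Put $T=S/\sigma$ if the variance is known and $T=S/|PY|$ otherwise. The GDC test is
$$\varphi_A=1_{\{T^tAT>c\}},$$
with $c$ chosen to give exact level $\alpha\in(0,1)$. For unknown variance and $A=A_b$, this is the finite-sample test of ECG (Theorems 3.4 and 5.4). Unless stated otherwise, our results cover both cases.

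The null law of $T$ has a positive continuous density on $\Omega=\mathbb R^m$ for known variance, and on $\Omega=\{t:t^t\Sigma^{-1}t<1\}$ for unknown variance. Some of our negative results require
$$\{t:t^tAt\le c\}\subset\Omega.\tag{E}$$
For known variance, (E) is automatic. Otherwise it says that $c<\lambda_{\min}(A\Sigma)$, which is the case $\widehat\lambda_2>k/n$ in which ECG evaluate p-values by the Appell series. For fixed $A$, $\alpha$ and number of covariates, it holds for all large $n$ if $\Sigma/n$ has a positive definite limit.

### 2.3. Notions of optimality

The test $\varphi_A$ is *admissible against* a set of effects if no level-$\alpha$ test has at least its power at all these effects and all nuisance parameters, with strict inequality somewhere.

A test is *invariant* if it depends only on $PY$ for known variance, or on $PY/|PY|$ for unknown variance. Its power then depends only on $\beta$. A *prior* is a probability measure $\Pi$ on $\mathbb R^m\setminus\{0\}$. We call $\varphi_A$ *exactly optimal for* $\Pi$ if it maximizes the $\Pi$-average power among invariant level-$\alpha$ tests.

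## 3. ADMISSIBILITY AGAINST A CONE OF GENETIC MODELS

By Theorem 4.7 of ECG, the GDC statistic is locally most powerful against $\beta=\tau B$ if $B$ is centered and $\mathbb E[BB^t]\propto A_b$. It turns out that this local condition also decides admissibility over all effect sizes.

**Theorem 3.1.** *Let $C=-C\ne\{0\}$ be a closed cone in $\mathbb R^m$, not necessarily convex.*

*(a) If $A=\mathbb E[BB^t]$ for some random vector $B$ in $C$, then $\varphi_A$ is admissible against $C\setminus\{0\}$.*

*(b) If there is no such $B$ and (E) holds, then some invariant test of exact level $\alpha$ has strictly larger power than $\varphi_A$ at every $\beta\in C\setminus\{0\}$.*

Part (a) is the standard argument for a unique locally best test. The substance lies in (b), whose proof constructs the better test.

**Corollary 3.2.** *Let $0<b<4$ and assume (E). The test based on $d_b$ is admissible against $C[h_1,h_2]\setminus\{0\}$ if and only if*
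$$\frac1b-\frac14\le\Big(\frac12-h_1\Big)\Big(h_2-\frac12\Big).$$

Hence the test is admissible against all monotone models exactly when $b\ge2$. If $h$ is known to lie in $[1/4,3/4]$, one needs $b\ge16/5$.

## 4. EXACTLY MOST POWERFUL PROPERTY AND INTERPRETATIONS

### 4.1. Effects of bounded size

If effect sizes are bounded above and below, the criterion becomes topological. It depends on neither the premetric, the level nor the design.

**Theorem 4.1.** *Let $\Theta=-\Theta$ be a nonempty compact subset of $\mathbb R^m\setminus\{0\}$, and let $O$ be the component of $\mathbb R^m\setminus\Theta$ that contains $0$.*

*(a) If $O$ is bounded, then $\varphi_A$ is exactly optimal for a prior on $\Theta$.*

*(b) If $O$ is unbounded, then some invariant level-$\alpha$ test has strictly larger power than $\varphi_A$ at every point of $\Theta$.*

The prior in (a) is a reweighted exit distribution of a diffusion started at the null hypothesis. Part (b) applies as soon as $\Theta$ omits a single value of $h$, because the corresponding line joins the origin to infinity. In particular, the beta model of ECG (Corollary 4.8) with a fixed effect size and a random sign never makes their test exactly optimal.

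### 4.2. Effects of unbounded size

Now let $m=2$. By a *double sector* we mean the union of two opposite closed sectors of opening in $(0,\pi)$, such as $C[h_1,h_2]$ with $h_1<h_2$. The complement of $A^{-1/2}C$ then consists of two open sectors. We call their common opening $\omega\in(0,\pi)$ the *gap angle*.

**Theorem 4.2.** *Let $C$ be a double sector with gap angle $\omega$.*

*(a) If $\omega\ge\pi/2$ and (E) holds, then $\varphi_A$ is exactly optimal for no prior on $C$.*

*(b) If $\omega<\pi/2$, then every prior $\Pi$ on $C$ for which $\varphi_A$ is exactly optimal satisfies*
$$\int\exp(\epsilon|\beta|^{\pi/\omega})\,\Pi(d\beta)=\infty\qquad\text{for all }\epsilon>0.$$

*(c) Let $\omega<\pi/2$ and $0<q<\pi/\omega$, and let $B$ be a bounded symmetric random vector in $C\setminus\{0\}$. For every $\tau>0$, the test $\varphi_A$ is exactly optimal for a prior*
$$(1-w)\operatorname{Law}(\tau B)+w\,\Pi_1,\qquad 0\le w<1,$$
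*where $\Pi_1$ is a prior on $C$ that vanishes near the origin and satisfies $\int\exp(|\beta|^q)\,d\Pi_1<\infty$. If $\mathbb E[BB^t]\propto A$, one can take $w=O(\tau^4)$ as $\tau\to0$, all other quantities being fixed.*

For $A_b$ and $C_{\rm mon}$, the gap angle is the angle between $A_b^{-1/2}(1,0)^t$ and $A_b^{-1/2}(0,-1)^t$. Its cosine is $b/2-1$, which gives the following.

**Corollary 4.3.** *Let $2<b<4$ and $q>0$. The test based on $d_b$ is exactly optimal for some prior on monotone models with $\mathbb E\exp(|\beta|^q)<\infty$ if and only if*
$$q<\frac{\pi}{\arccos(b/2-1)}.$$

The beta model of ECG has $B=\pm(H,1-H)$ and $\mathbb E[BB^t]\propto A_b$. By Theorem 4.2(c), its local optimality can be made exact without admitting overdominance. The correction has weight $O(\tau^4)$, whereas the power exceeds $\alpha$ by order $\tau^2$. Table 1 summarizes the results.

**Table 1.** The test based on $d_b$ against monotone models. Entries marked † assume (E).

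| | Admissible | Exactly optimal for a prior | Critical tail exponent |
|---|---|---|---|
| $0<b<2$ | no† | no† | – |
| $b=2$ | yes | no† | – |
| $2<b<4$ | yes | yes | $\pi/\arccos(b/2-1)$ |
| $b=3$ | yes | yes | $3$ |

Besides arbitrarily large effects, these priors need two further ingredients.

**Proposition 4.4.** *Let $2<b<4$, and suppose that the test based on $d_b$ is exactly optimal for a prior $\Pi$ on $C_{\rm mon}$.*

*(a) Under (E), $\Pi$ is not concentrated on finitely many values of $h$.*

*(b) If the variance is known, $\Pi$ gives positive mass to $\{\beta:c\,\beta^tA_b^{-1}\beta<4b/(4-b)^2\}$.*

ECG interpret the same statistic in two ways: through a mixture of dominant, recessive and additive models, and through a continuous distribution of $h$. The two are locally equivalent. Under (E), part (a) shows that no choice of effect sizes within the three classical models gives exact optimality.

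## 5. ORDINAL AND POLYPLOID DATA

ECG suggest extending their method to more than three ordered states. Theorem 3.1 identifies the premetrics that are admissible against monotone trends. Recall that a matrix is *completely positive* if it is a finite sum of matrices $vv^t$ with $v\in\mathbb R_+^m$.

**Corollary 5.1.** *Assume (E), and consider admissibility against $C_{\rm mon}\setminus\{0\}$.*

*(a) The test $\varphi_A$ is admissible if and only if $A$ is completely positive.*

*(b) It is necessary that all entries (2.1) are nonnegative. This is sufficient for $m\le4$, that is, up to tetraploid genotypes, but not for any $m\ge5$.*

*(c) The test based on $|x-x'|^\eta$, $0<\eta<2$, is admissible if and only if $\eta\ge1$.*

The one-way ANOVA test is also covered. It has $A=\Sigma^{-1}$ and always satisfies (E). If $Z$ is only an intercept, then $A_{12}=-1/n_1$, where $n_1$ is the size of group $1$. So ANOVA is dominated on the monotone models even when the direction of the trend is unknown.

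## 6. DISCUSSION

Our results give the default $b=3$ of ECG a finite-sample justification: under Gaussian errors it is a Neyman–Pearson test for a random model without overdominance. Under (E), the choice $b=2$ has no such justification, and tests with smaller $b$ can be uniformly improved if overdominance is excluded.

The priors in Theorem 4.2(c) come from a duality argument and depend on the level and the design. We do not claim that they describe real effect sizes, and we have not quantified the power gains in Theorems 3.1(b) and 4.1(b). Singular matrices $A$ are not treated. It remains open what replaces Theorems 3.1(b) and 4.2(a) when (E) fails, as it can for rare alleles, and what the critical tail exponent is for $m\ge3$.

## APPENDIX A. Proofs of the theoretical results

The letter $K$ denotes positive constants that may change from line to line.

### A.1. The likelihood ratio

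Put $z=A^{1/2}T/\sqrt c$ and $\theta=\sqrt c\,A^{-1/2}\beta$. Sets and priors keep their names in these coordinates. The test rejects outside the unit sphere $\mathbb S$, which meets $\Omega$ because $0<\alpha<1$.

For known variance, let $R=1$ and $(\kappa,\nu)=(0,1)$. For unknown variance, let $R\sim\chi_N$ and $(\kappa,\nu)=(1,N)$. The likelihood ratio of the invariant data against the null hypothesis is
$$a(\theta)\,\mathbb E e^{R\theta\cdot z},\qquad a(\theta)=\exp(-\beta^t\Sigma\beta/2).$$
In the second case this follows by integrating out $|PY|/\sigma$, which under the null hypothesis is $\chi_N$-distributed and independent of $PY/|PY|$.

Let $F(t)=\mathbb E\cosh(Rt)$. This is an even entire function whose even Taylor coefficients are positive. Since $R|t|\le R^2/4+|t|^2$, we have $|F(t)|\le Ke^{|t|^2}$ on $\mathbb C$.

Both $F$ and $\mathbb Ee^{Rt}$ solve $y''=\kappa ty'+\nu y$. For $R\sim\chi_N$ this follows from $\mathbb E[Rf'(R)]=\mathbb E[(R^2-N)f(R)]$. Hence, for $z\in\mathbb S$, the functions $v(\theta)=F(\theta\cdot z)$ and $v(\theta)=\mathbb Ee^{R\theta\cdot z}$ satisfy
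$$\Delta v-\kappa\,\theta\cdot\nabla v=\nu v,\tag{A.1}$$
and $u=e^{-\kappa|\theta|^2/4}v$ satisfies
$$\Delta u=Vu,\qquad V(\theta)=\nu-\kappa m/2+\kappa|\theta|^2/4>0.\tag{A.2}$$
The likelihood ratio of the symmetrization of a prior $\Pi$ is
$$L(z)=\int a(\theta)F(\theta\cdot z)\,\Pi(d\theta).$$

**Lemma A.1.** *If $\Pi$ is symmetric and $L$ is a finite constant on $\mathbb S$, then $\varphi_A$ is exactly optimal for $\Pi$. Conversely, if $\varphi_A$ is exactly optimal for $\Pi$, it is exactly optimal for the symmetrization of $\Pi$. In that case $L$ is a finite constant on $\mathbb S$, provided that (E) holds or that $\int e^{\epsilon|\theta|^q}d\Pi<\infty$ for some $\epsilon>0$ and $q>2$.*

*Proof.* The function $L$ is nondecreasing along rays from the origin, so the first claim follows from the Neyman–Pearson lemma. The second holds because $\varphi_A$ and the class of competing tests are preserved by $Y\mapsto-Y$.

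Next, $L$ is convex and finite almost everywhere on $\Omega$, hence finite and continuous there. By the necessity part of the Neyman–Pearson lemma, it is constant on $\mathbb S\cap\Omega$. Under (E), this set is $\mathbb S$. Under the moment condition, $L$ is entire, and the constancy extends to the connected analytic manifold $\mathbb S$. ∎

### A.2. Admissibility

**Proof of Theorem 3.1.** (a) Write the mean of $Y$ as $Z\gamma'+\sigma PU\beta$. Let $\psi$ be a level-$\alpha$ test at least as powerful as $\varphi_A$ on $C\setminus\{0\}$. For fixed $(\gamma',\sigma)$, the difference of the powers is
$$D(\beta)=\mathbb E_0\big[(\psi-\varphi_A)\exp(\beta^tS/\sigma-\beta^t\Sigma\beta/2)\big].$$
We have $D(0)\le0$ and $D\ge0$ on $C\setminus\{0\}$. Thus $D(0)=0$ and $B^t\nabla^2D(0)B\ge0$. Averaging over $B$ gives $\mathbb E_0[(\psi-\varphi_A)S^tAS]\ge0$.

Let $v^2=\sigma^2$ for known variance and $v^2=|PY|^2$ otherwise. Then $\mathbb E_0[(\psi-\varphi_A)v^2]=0$. For unknown variance, this holds because $D(0)=0$ for all $(\gamma',\sigma)$ and $(Z^tY,|PY|^2)$ is complete and sufficient under the null hypothesis. Therefore
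$$\mathbb E_0\big[(\psi-\varphi_A)(S^tAS-cv^2)\big]\ge0.$$
The integrand is nonpositive, and its second factor is nonzero almost surely. Hence $\psi=\varphi_A$ almost everywhere.

(b) By assumption, $I/m$ lies outside the compact convex hull of $\{ee^t:e\in C\cap\mathbb S\}$. Separation gives a symmetric matrix $M$ of trace zero such that $g(y)=y^tMy$ is positive on $C\cap\mathbb S$. Note that $\int_{\mathbb S}g=0$.

Let $f$ be the null density of $z$. By (E), it is positive and continuous near $\mathbb S$. For small $\epsilon>0$ we can therefore define $s_\epsilon(y)$, $y\in\mathbb S$, by
$$\int_{s_\epsilon(y)}^1f(sy)s^{m-1}\,ds=\epsilon g(y),$$
and $s_\epsilon\to1$ uniformly as $\epsilon\to0$. The test that rejects when $|z|>s_\epsilon(z/|z|)$ is even in $z$ and has exact level $\alpha$. At $\theta=re$, with $r>0$ and $e\in C\cap\mathbb S$, its power exceeds that of $\varphi_A$ by $\epsilon\,a(\theta)G_\epsilon(r,e)$, where
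$$G_\epsilon(r,e)=\frac1\epsilon\int_{\mathbb S}\int_{s_\epsilon(y)}^1F(rs\,e\cdot y)f(sy)s^{m-1}\,ds\,dy=\int_{\mathbb S}g(y)F(rs^*e\cdot y)\,dy.$$
Here $s^*$ lies between $s_\epsilon(y)$ and $1$, by the mean value theorem. We show that one $\epsilon$ makes $G_\epsilon$ positive for all $r$ and $e$.

*Large $r$.* By compactness, there are $t_0\in(0,1)$ and $g_0>0$ such that $g(y)\ge g_0$ whenever $|e\cdot y|\ge t_0$ for some $e\in C\cap\mathbb S$. Fix $t_0<t_1<t_2<t_3<1$. For small $\epsilon$ we have $t_2/t_3\le s^*\le t_1/t_0$. Considering the sets $\{|e\cdot y|\ge t_3\}$ and $\{|e\cdot y|<t_0\}$, we obtain
$$G_\epsilon(r,e)\ge K_1F(t_2r)-K_2F(t_1r),$$
with $K_1,K_2>0$ independent of $\epsilon$, $r$ and $e$. Since $F$ has nonnegative coefficients and is not a polynomial, $F(t_2r)/F(t_1r)\to\infty$. So $G_\epsilon>0$ for $r\ge r_0$, with $r_0$ independent of $e$ and of small $\epsilon$.

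*Bounded $r$.* Since $\int g=0$, we may replace $F$ by $F-1$. The function $\Psi(r,t)=(F(rt)-1)/r^2$ extends continuously to $r=0$. Hence
$$G_\epsilon(r,e)/r^2\longrightarrow\int_{\mathbb S}g(y)\Psi(r,e\cdot y)\,dy$$
as $\epsilon\to0$, uniformly in $e$ and $0<r\le r_0$. Because $\operatorname{tr}M=0$, the moments of the sphere give
$$\int_{\mathbb S}g(y)(e\cdot y)^{2j}\,dy=\frac{2j}{m+2j}\,g(e)\int_{\mathbb S}y_1^{2j}\,dy.$$
Expanding $\Psi$, all terms of the limit are nonnegative, and the term $j=1$ is a positive constant times $g(e)$. So the limit is bounded away from zero, which completes the proof. ∎

**Proof of Corollary 3.2.** For $B=t(h,1-h)$, the equation $\mathbb E[BB^t]=A_b$ means $\mathbb E[t^2]=b$, $\mathbb E[t^2h]=b/2$ and $\mathbb E[t^2h^2]=1$. After reweighting by $t^2/b$, it asks for a law on $[h_1,h_2]$ with mean $1/2$ and variance $1/b-1/4>0$. Such a law exists exactly when this variance is at most $(1/2-h_1)(h_2-1/2)$. ∎

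### A.3. Effects of bounded size

**Proof of Theorem 4.1.** (a) Let $\xi$ be the diffusion with generator $\Delta-\kappa\theta\cdot\nabla$, started at $0$. Its exit time $t_O$ from $O$ is finite almost surely, and $\xi_{t_O}\in\Theta$. By (A.1) and optional stopping,
$$\mathbb E\big[e^{-\nu t_O}F(\xi_{t_O}\cdot z)\big]=1\qquad(z\in\mathbb S).$$
The prior $\Pi(d\theta)\propto a(\theta)^{-1}\,\mathbb E[e^{-\nu t_O};\,\xi_{t_O}\in d\theta]$ is symmetric because $O=-O$. Lemma A.1 now applies.

(b) Suppose that $\varphi_A$ is exactly optimal for a prior $\Pi$ on $\Theta$. By Lemma A.1, we may take $\Pi$ symmetric, and $L=\lambda>0$ on $\mathbb S$. The signed measure
$$Q=a(\theta)e^{\kappa|\theta|^2/4}\,\Pi-\lambda\delta_0$$
then annihilates $e^{-\kappa|\theta|^2/4}\mathbb Ee^{R\theta\cdot z}$ for every $z\in\mathbb S$. Integrate over $z$ against a spherical harmonic $H_l$ of degree $l$. By the Funk–Hecke formula, $Q$ annihilates a solution of (A.2) of the form $u=w_l(|\theta|)H_l(\theta/|\theta|)$. Here $w_l>0$ on $(0,\infty)$, since it is a positive mixture of modified Bessel functions.

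Take an open ball $\mathcal B\supset\Theta$ centered at $0$. Let $G\in L^1(\mathcal B)$ be the Dirichlet Green potential of $Q$ for the operator $V-\Delta$. Green's identity gives
$$0=\int u\,dQ=-\int_{\partial\mathcal B}u\,\partial_nG$$
for all these $u$. By completeness of the spherical harmonics, $\partial_nG=0$ on $\partial\mathcal B$. So $G$, extended by zero, solves $(V-\Delta)G=Q$ on all of $\mathbb R^m$.

Since $V$ is a polynomial, $G$ is real analytic on the connected unbounded set $O\setminus\{0\}$. It vanishes outside $\mathcal B$, and hence almost everywhere on $O$. This contradicts $(V-\Delta)G=-\lambda\delta_0$ on $O$.

Thus, for every prior $\Pi$ on $\Theta$,
$$\max_\psi\int(\mathbb E_\theta\psi-\mathbb E_\theta\varphi_A)\,d\Pi>0,$$
where $\psi$ ranges over the invariant level-$\alpha$ tests. The tests and the priors form weak-$*$ compact convex sets, and the integral is affine and continuous in each argument. The left side is lower semicontinuous in $\Pi$, so its minimum is positive. The minimax theorem gives a single $\psi$ with $\min_{\theta\in\Theta}(\mathbb E_\theta\psi-\mathbb E_\theta\varphi_A)>0$. ∎

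### A.4. Effects of unbounded size

Let $m=2$ and identify $\mathbb R^2$ with $\mathbb C$. After a rotation, the gaps of $C$ are centered on the real axis. The map $\theta\mapsto\zeta=\theta^2$ sends $C$ onto
$$\Gamma(\omega)=\{\zeta:\omega\le|\arg\zeta|\le\pi\}\cup\{0\}.$$
To a measure $\Pi$ we associate the image $Q$ of $a(\theta)e^{\kappa|\theta|^2/4}\Pi(d\theta)$ under this map. Every $Q$ arises from a unique symmetric $\Pi$. The weight $a(\theta)e^{\kappa|\theta|^2/4}$ lies between $e^{-K|\zeta|}$ and $e^{K|\zeta|}$.

For $k\ge0$, define the entire function
$$W_k(x)\propto e^{-\kappa x/4}\int_0^{2\pi}F(\sqrt x\cos t)\cos(2kt)\,dt,\qquad W_k(x)=x^k+O(x^{k+1}).$$
The integral of $\cos^{2j}(t)\cos(2kt)$ is zero for $j<k$ and positive for $j\ge k$. So this normalization is possible and $W_k(x)>0$ for $x>0$. Also $W_0(x)\le Ke^x$ for $x\ge0$. Put
$$\Phi_k(\zeta)=W_k(|\zeta|)\,e^{ik\arg\zeta}.$$
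The odd Fourier coefficients of $L$ on $\mathbb S$ vanish, and $\int_0^{2\pi} L(e^{it})e^{2ikt}dt$ is a positive multiple of $\int\Phi_k\,dQ$. Hence, whenever $L$ is finite and continuous on $\mathbb S$, it is constant there if and only if
$$\int\Phi_k\,dQ=0\qquad\text{for all }k\ge1.\tag{A.3}$$

Each $\Phi_k(\theta^2)$ is a superposition of solutions of (A.2), and $\Delta_\theta=4|\zeta|\Delta_\zeta$. With $v_1=(\nu-\kappa)/4$ and $v_2=\kappa/16$, we obtain
$$\Delta_\zeta\Phi_k=\Big(\frac{v_1}{|\zeta|}+v_2\Big)\Phi_k,\qquad (x\partial_x)^2W_k=(k^2+v_1x+v_2x^2)W_k.\tag{A.4}$$

The next lemma passes between $\Phi_k$ and $\zeta^k$. It is a version of the classical transmutation operators (Vekua, 1967), with the bounds that we need.

**Lemma A.2.** *For $x\ge0$ there are a positive measure $\pi_x\ge\delta_1$ and a real signed measure $\pi_x'$ on $(0,1]$, both of total variation at most $W_0(x)$, such that*
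$$W_k(x)=\int(tx)^k\,\pi_x(dt),\qquad x^k=\int W_k(tx)\,\pi'_x(dt)\qquad(k\ge0).$$

*Proof.* By (A.4), $W_k(x)=x^k\sum_jc_j(k)x^j$, where $c_0=1$, $c_{-1}=0$ and
$$j(2k+j)\,c_j(k)=v_1c_{j-1}(k)+v_2c_{j-2}(k).$$
Define also $c_0'=1$, $c'_{-1}=0$ and
$$j(2k+j)\,c'_j(k)=-v_1c'_{j-1}(k+1)-v_2c'_{j-2}(k+2).$$
The number $1/(j(2k+j))$ is the $k$th moment of the measure $t^{j/2-1}dt/(2j)$ on $(0,1]$, which has mass $1/j^2$. Multiplying moment sequences corresponds to multiplicative convolution. Replacing $k$ by $k+1$ multiplies a measure by $t\le1$. By induction, $c_j(\cdot)$ is therefore the moment sequence of a positive measure of mass $c_j(0)$, and $c'_j(\cdot)$ is that of a signed measure of variation at most $c_j(0)$.

Sum these measures with weights $x^j$ to define $\pi_x$ and $\pi'_x$. This gives the variation bounds and the first identity.

Let $\mathcal Sf(x)=\int f(tx)\pi'_x(dt)$, so that $\mathcal Sx^k=x^k\sum_jc_j'(k)x^j$. The second recursion says that
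$$(x\partial_x)^2\mathcal S=\mathcal S\big((x\partial_x)^2-v_1x-v_2x^2\big)$$
on monomials. By absolute convergence the same holds on entire functions. Thus $\mathcal SW_k=x^k+O(x^{k+1})$ is a power series solution of $(x\partial_x)^2f=k^2f$, and so equals $x^k$. ∎

For entire $p$, put $\tilde p(\zeta)=\int p(t\zeta)\,\pi_{|\zeta|}(dt)$. This map sends $\zeta^k$ to $\Phi_k$. For polynomials it is inverted by
$$p(\zeta)=\int\tilde p(t\zeta)\,\pi'_{|\zeta|}(dt).\tag{A.5}$$
Let $\mathcal U$ be the real vector space of all $\operatorname{Re}\tilde p$, where $p$ is a polynomial with $p(0)=0$. Condition (A.3) says that $Q$ annihilates $\mathcal U$. The following one-sided estimate is the main step.

**Lemma A.3.** *Let $1<s<\pi/(2\omega)$ and $x_0\ge2$. Write $\|u\|=\max_{|\zeta|\le x_0}|u(\zeta)|$ and $\Gamma_J=\Gamma(\omega)\cap\{|\zeta|\ge1/J\}$. There is $J<\infty$ such that*
$$\|u\|\le J\sup_{\zeta\in\Gamma_J}u^-(\zeta)\,e^{-|\zeta|^s}\qquad\text{for all }u\in\mathcal U,$$
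*where $u^-=\max(-u,0)$.*

*Proof.* Otherwise there are $u_j=\operatorname{Re}\tilde p_j\in\mathcal U$, $j\ge1$, with
$$\|u_j\|=1,\qquad u_j\ge-e^{|\zeta|^s}/j\ \text{ on }\Gamma_j.$$
Fix $\omega<\omega_1<\omega_2<\pi/(2s)$. All constants below are independent of $j$.

*Step 1: growth inside the sector.* Let $\zeta\in\Gamma(\omega_1)$ with $|\zeta|\ge2$, and put $M=\exp((|\zeta|+1)^s)$. Since $\Phi_0\ge1$, the function $u_j+M\Phi_0$ is nonnegative on the part of $\Gamma(\omega)$ between the radii $1$ and $|\zeta|+1$. It solves the first equation in (A.4), whose potential is at most $v_1+v_2$ there.

On discs of a fixed small radius, Harnack's inequality therefore bounds the supremum of this function by a fixed multiple of its infimum (Gilbarg and Trudinger, 2001, Theorem 8.20). A chain of $O(|\zeta|)$ such discs along the segment from $2\zeta/|\zeta|$ to $\zeta$ yields
$$u_j(\zeta)\le e^{K|\zeta|}\big(1+MW_0(2)\big).$$
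Together with the lower bound on $u_j$ and with $\|u_j\|=1$, this gives $|u_j|\le Ke^{K|\zeta|^s}$ on the star-shaped set $\Gamma(\omega_1)\cup\{|\zeta|\le2\}$.

By (A.5) and $W_0(x)\le Ke^x$, the harmonic functions $\operatorname{Re}p_j$ satisfy a bound of the same form on this set. The set contains a disc of fixed radius around each point of $\Gamma(\omega_2)$. The gradient estimate for harmonic functions now gives
$$|p_j'(\zeta)|\le Ke^{K|\zeta|^s}\qquad\text{on }\Gamma(\omega_2).$$

*Step 2: crossing the gap.* We use the Phragmén–Lindelöf method. On the sector $|\arg\zeta|\le\omega_2$ we have $\operatorname{Re}\zeta^s\ge\cos(s\omega_2)|\zeta|^s$, with $\cos(s\omega_2)>0$. The function
$$p_j'(\zeta)\exp\big(-K\zeta^s/\cos(s\omega_2)\big)$$
is bounded by $K$ on the two boundary rays. It tends to zero at infinity because $p_j$ is a polynomial. By the maximum principle, it is bounded by $K$ throughout the sector. Since $p_j(0)=0$, the sequence $(p_j)$ is locally bounded on $\mathbb C$.

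*Step 3: the limit.* By Montel's theorem, a subsequence converges locally uniformly to an entire function $p$ with $p(0)=0$. Then $u=\operatorname{Re}\tilde p$ satisfies $\|u\|=1$ and $u\ge0$ on $\Gamma(\omega)$. In particular, $p(\zeta)=\lambda\zeta^k+O(|\zeta|^{k+1})$ for some $k\ge1$ and $\lambda\ne0$.

Since $\pi_x-\delta_1$ has mass $O(x)$ as $x\to0$, we get $u(\zeta)=\operatorname{Re}(\lambda\zeta^k)+O(|\zeta|^{k+1})$. Hence $\operatorname{Re}(\lambda\zeta^k)\ge0$ on $\Gamma(\omega)$. This is impossible, because $\Gamma(\omega)$ has opening $2\pi-2\omega>\pi$. ∎

**Proof of Theorem 4.2.** (a) By Lemma A.1, exact optimality implies (A.3). Since $\Gamma(\omega)$ lies in the closed left half-plane, the case $k=1$ forces $Q$ onto the imaginary axis. There $\Phi_2=-W_2(|\zeta|)<0$, which contradicts the case $k=2$.

(b) Put $s=\pi/(2\omega)>1$, and suppose that the integral is finite for some $\epsilon$. Lemma A.1 again gives (A.3). Let $Q'$ be the image of $\pi_{|\zeta|}(dt)\,Q(d\zeta)$ under $(t,\zeta)\mapsto t\zeta$. It is a nonzero positive measure on $\Gamma(\omega)\setminus\{0\}$. Since $s>1$ and $W_0(x)\le Ke^x$, there is $\epsilon'>0$ with $\int e^{\epsilon'|\zeta|^s}dQ'<\infty$. Consequently, for $k\ge1$,
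$$\int\zeta^k\,dQ'=0,\qquad\int|\zeta|^k\,dQ'\le K\Big(\frac{k}{e\epsilon's}\Big)^{k/s}.$$

We now follow Watson's classical uniqueness argument for asymptotic series. On the gap $|\arg y|<\omega$, consider the holomorphic function
$$H(y)=\int\frac{\zeta}{y-\zeta}\,dQ'(\zeta)=y^{1-k}\int\frac{\zeta^k}{y-\zeta}\,dQ'(\zeta).$$
The second expression holds for every $k\ge1$ because the moments vanish.

For $\operatorname{Re}\xi\ge0$, the point $y=1+\xi^{1/s}$ has distance at least $\sin\omega$ from $\Gamma(\omega)$. Choosing $k=\lfloor\epsilon's|y|^s\rfloor$ for large $|y|$ gives $|H(y)|\le K|y|e^{-\epsilon'|y|^s}$ at these points. So $h(\xi)=H(1+\xi^{1/s})$ is bounded and holomorphic on the right half-plane, is continuous on its closure, and decays exponentially in $|\xi|$.

A bounded holomorphic function on a half-plane with $\int\log|h(it)|\,(1+t^2)^{-1}dt=-\infty$ vanishes identically. Hence $H=0$ on the whole gap. However, $|\zeta/(y-\zeta)|\le1/\sin\omega$ for $y>0$. Dominated convergence gives $H(y)\to-Q'(\mathbb C)<0$ as $y\downarrow0$, a contradiction.

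(c) Choose $s$ with $\max(1,q/2)<s<\pi/(2\omega)$. Let $Q_\tau$ be associated with the law of $\beta=\tau B$. Take $x_0\ge2$ so large that $Q_\tau$ is supported in $|\zeta|\le x_0$, and let $\Lambda_\tau$ be the norm of the functional $u\mapsto\int u\,dQ_\tau$ on $(\mathcal U,\|\cdot\|)$. Lemma A.3, applied to $-u$, gives
$$-\int u\,dQ_\tau\le\Lambda_\tau J\,\sup_{\Gamma_J}u^+e^{-|\zeta|^s}\qquad(u\in\mathcal U).$$

Each $u\in\mathcal U$ is $O(e^{2|\zeta|})$, so $ue^{-|\zeta|^s}\in C_0(\Gamma_J)$. The inequality shows that $ue^{-|\zeta|^s}\mapsto-\int u\,dQ_\tau$ is a well-defined linear functional on a subspace of $C_0(\Gamma_J)$, dominated by the sublinear functional $g\mapsto\Lambda_\tau J\sup g^+$. By the Hahn–Banach theorem it has a dominated extension. The extension is nonpositive on nonpositive functions, so it is a positive functional. The Riesz representation theorem then yields a positive measure $Q_1$ on $\Gamma_J$ with
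$$\int e^{|\zeta|^s}dQ_1\le\Lambda_\tau J,\qquad\int u\,d(Q_\tau+Q_1)=0\quad(u\in\mathcal U).$$

Let $\Pi'$ be the symmetric measure on $C$ associated with $Q_1$. It vanishes near the origin. Since $s>\max(1,q/2)$,
$$\int\exp(|\beta|^q)\,d\Pi'\le K\Lambda_\tau J.$$
Normalize $\operatorname{Law}(\tau B)+\Pi'$ to a probability measure. Its function $L$ is entire, since $s>1$, and (A.3) holds. By Lemma A.1, $\varphi_A$ is exactly optimal for this prior, and $w\le K\Lambda_\tau J$.

It remains to bound $\Lambda_\tau$ when $\mathbb E[BB^t]\propto A$. For small $\tau$ we can take $x_0=2$, so that $J$ does not depend on $\tau$. Let $u=\operatorname{Re}\tilde p\in\mathcal U$ with $\|u\|\le1$. By (A.5), $|\operatorname{Re}p|\le W_0(2)$ on $|\zeta|\le2$. The $k$th coefficient of $p$ therefore has modulus at most $2^{1-k}W_0(2)$. Hence, uniformly in such $u$,
$$|p'(0)|\le K,\qquad u(\zeta)=\operatorname{Re}\big(p'(0)\zeta\big)+O(|\zeta|^2)\quad(|\zeta|\le1).$$
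Under the law of $\tau B$ we have $\mathbb E[\theta\theta^t]\propto I$, which means $\mathbb E\zeta=0$. Moreover $|\zeta|=O(\tau^2)$, and the weight defining $Q_\tau$ is $1+O(\tau^2)$. It follows that $\Lambda_\tau=O(\tau^4)$. ∎

**Proof of Proposition 4.4.** (a) Suppose that $\arg\zeta$ takes finitely many values under $Q$. By Dirichlet's approximation theorem, there is $k\ge1$ with $\cos(k\arg\zeta)>0$ for all of them. This contradicts (A.3).

(b) Here $F=\cosh$, and the Gaussian factor $a$ permits differentiation under the integral. Since $L$ is constant on $\mathbb S$,
$$0=\partial_t^2L(e^{it})\big|_{t=0}=\int a(\theta)\big(\theta_2^2\cosh\theta_1-\theta_1\sinh\theta_1\big)\,d\Pi.$$
The integrand is positive if $\theta\ne0$ and $\theta_2^2\ge|\theta_1|$. On $C$ we have $|\theta_1|\le|\theta|\cos(\omega/2)$ and $|\theta_2|\ge|\theta|\sin(\omega/2)$. So $\Pi$ must give positive mass to
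$$|\theta|<\frac{\cos(\omega/2)}{\sin^2(\omega/2)}=\frac{2\sqrt b}{4-b}.$$
Since $|\theta|^2=c\,\beta^tA_b^{-1}\beta$, this is the claim. ∎

### A.5. Ordinal data

**Proof of Corollary 5.1.** The completely positive matrices form a closed convex cone. They are therefore exactly the second moment matrices of random vectors in $C_{\rm mon}$, and (a) follows from Theorem 3.1.

This cone equals the cone of positive semidefinite matrices with nonnegative entries if and only if $m\le4$ (see Berman and Shaked-Monderer, 2003). By closedness, a counterexample for $m\ge5$ remains one after adding a small multiple of $I$. This proves (b).

In (c), the matrix $A$ is the covariance matrix of fractional Gaussian noise, which is positive definite. If $\eta<1$, then $A_{12}=2^{\eta-1}-1<0$. If $\eta=1$, then $A=I$. If $1<\eta<2$, then
$$A_{jk}=\frac{\eta(\eta-1)}2\int_{j-1}^j\int_{k-1}^k|s-t|^{\eta-2}\,ds\,dt,$$
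and
$$|s-t|^{\eta-2}=(2-\eta)(3-\eta)\iint_{x<y}1_{\{s,t\in[x,y]\}}\,(y-x)^{\eta-4}\,dx\,dy.$$
So $A$ is a positive mixture of the matrices $vv^t$, where $v_j\ge0$ is the length of $[x,y]\cap[j-1,j]$. Hence $A$ is completely positive. ∎
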